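# Tail probabilities of Anderson–Darling tests for comparing time-invariant and time-varying spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Tu compare two spectra through the Anderson–Darling statistic of $L-1$ periodogram ratios and give its weak limit under four moments. We show that the limit law also approximates the tail with vanishing relative error, at thresholds of logarithmic order. The moment exponents required are sharp. Weak convergence itself holds for every $L\to\infty$ with $L=o(T)$, and $4/(2-\gamma)$ moments suffice when $L\asymp T^\gamma$. For time-varying spectra we obtain a Gumbel limit for the maximum over blocks. We also show that four moments are not enough there: the size of the published test can tend to one.

## 1. Introduction

Whether two series share a spectrum is a classical testing problem; see Diggle and Fisher (1991), Eichler (2008) and Jentsch and Pauly (2015). Nadin et al. (2026) give a minimax test for independent Gaussian series.

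Zhang and Tu (2018) allow the two series to be dependent. They take ratios of periodograms at neighbouring frequencies and compare them with the $F(2,2)$ law. Zhang and Tu (2022), cited below as ZT, use the Anderson–Darling (A-D) distance for this comparison. Their Theorem 2.1 states that the statistic converges weakly to
$$A=\int_0^1\frac{B_0(t)^2}{t(1-t)}\,dt,$$
where $B_0$ is a Brownian bridge. It assumes a linear process with four moments, a Lipschitz spectrum, $T/L^2=O(1)$ and $L\log T/T\to0$.

For locally stationary series, ZT maximize the statistic over $B$ blocks and calibrate it by the maximum of $B$ independent copies of $A$. Since $B\to\infty$, this calibration depends on tail probabilities of order $1/B$, which weak convergence does not control.

The present paper improves their theorem in three ways.

1. Weak convergence is strengthened to an approximation of the tail with relative error $o(1)$.
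2. For weak convergence, the Lipschitz assumption and the bound $T/L^2=O(1)$ are removed, $L$ may be any $o(T)$, and the fourth moment is replaced by the sharp moment order.
3. The maximum over blocks is shown to have a Gumbel limit, again under the sharp moment order.

The closest earlier work concerns nonlinear functionals of the periodogram. Chen and Hannan (1980) and Shao and Wu (2007) prove laws of large numbers for its empirical distribution. Faÿ and Soulier (2001) prove a functional central limit theorem for i.i.d. data. Faÿ et al. (2002) and Faÿ (2010) give central limit theorems and moment bounds for linear processes. These finer results rest on Edgeworth expansions for smooth innovation laws, and they do not give relative errors in the tail. Liu and Shao (2010) obtain such errors for a different statistic, the largest periodogram ordinate. For sums of independent variables, the logarithmic zone and the role of one large summand are classical (Michel, 1976; Nagaev, 1979).

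Several ideas in the proofs are borrowed. Computing moments from Edgeworth expansions follows Faÿ and Soulier (2001). The interpolation by cumulants follows Barbour (1986) and Lytova and Pastur (2009). Bounding the derivative of an interpolated expectation by that expectation is in the spirit of Knowles and Yin (2017).

Sections 2 and 3 treat time-invariant and time-varying spectra. Section 4 works out examples, Section 5 concludes, and the Appendix holds the proofs. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Comparing time-invariant spectra

### 2.1. Model

We observe, for $t=1,\dots,T$,
$$\mathbf x_t=(x_{1,t},x_{2,t})^\top=\sum_{m\in\mathbb Z}\Psi_mZ_{t-m},\qquad \sum_m(1+|m|^{1/2})\|\Psi_m\|<\infty. \tag{2.1}$$
The $Z_t$ are independent copies of a centred vector $Z$ with finite variance. After a linear change of variables, $Z\in\mathbb R^d$ has identity covariance. We say that *Cramér's condition* holds if $\limsup_{|z|\to\infty}|Ee^{\mathrm iz\cdot Z}|<1$. It is assumed only where stated.

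The spectral density matrix is $(f_{ij})=(2\pi)^{-1}\mathcal A\mathcal A^*$, where $\mathcal A(\omega)=\sum_m\Psi_me^{-\mathrm im\omega}$. We work under the null hypothesis $f_{11}=f_{22}=f$ and assume $\inf f>0$. By (2.1) and dominated convergence, the modulus of continuity $\varpi$ of $f$ satisfies
$$\varpi(\delta)\le C\sum_m\|\Psi_m\|\min(1,|m|\delta)=o(\delta^{1/2}). \tag{2.2}$$

Let $I_{ii}(\omega)=(2\pi T)^{-1}|\sum_{t=1}^Tx_{i,t}e^{\mathrm i\omega t}|^2$ at the Fourier frequencies. As in ZT, any other argument is rounded to the nearest Fourier frequency.

### 2.2. The test statistic

Take $2\le L\le T/4$ and put $n=L-1$. On the logarithmic scale, the $F(2,2)$ law has distribution function $F(s)=e^s/(1+e^s)$. Since $dF/\{F(1-F)\}=ds$, the statistic of ZT is
$$\hat A=n\int_{\mathbb R}\{\hat F(s)-F(s)\}^2ds,\qquad 
\hat F(s)=\frac1n\sum_{l=1}^n\mathbb I\Big\{I_{11}\big(\tfrac{l-1/2}L\pi\big)\le e^sI_{22}\big(\tfrac lL\pi\big)\Big\}.$$

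This statistic is infinite when one of the ordinates vanishes. We therefore also consider the trimmed statistic $\hat A^\dagger$, in which the integral runs over $|s|\le S=(\log L)^2$.

Write $\bar F_A(x)=P(A>x)$. The variable $A$ is distributed as $\sum_{j\ge1}N_j^2/\{j(j+1)\}$ with independent standard normal $N_j$ (Anderson and Darling, 1952). The tail formula of Zolotarev (1961) then gives
$$\bar F_A(x)\sim\{3/(\pi x)\}^{1/2}e^{-x},\qquad x\to\infty. \tag{2.3}$$

### 2.3. Sampling distribution under the null

For $x\ge1$ and $u\ge0$, let $\varphi_x(u)=\min\{u^2e^u,\ u\,x^{-1/2}e^x\}$.

**Condition 2.1.** As $T\to\infty$, we have $L\to\infty$, $1\le x_T=O(\log L)$, and

(a) $x_TL\{T^{-1}+\varpi(\pi/L)^2\}\to0$;

(b) $T\,E\varphi_{x_T}\big(K\sqrt{x_TL}\,|Z|^2/T\big)\to0$ for every $K>0$.

**Theorem 2.1.** *Under the null hypothesis and Condition 2.1, uniformly in $0\le x\le x_T$,*
$$P(\hat A^\dagger>x)=\{1+o(1)\}\bar F_A(x), \tag{2.4}$$
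$$P(\hat A>x)=\{1+o(1)\}\bar F_A(x)+O(L/T). \tag{2.5}$$
*Under Cramér's condition, (2.5) holds without the term $O(L/T)$.*

Section 4.1 shows that an additive term in (2.5) cannot be avoided for lattice innovations. To express (b) through moments, put
$$\Theta_p=T(\sqrt L/T)^{p/2}.$$

**Corollary 2.1.** *Let $E|Z|^p<\infty$ for some $p>2$.*

*(i) Part (b) of Condition 2.1 follows from part (a) and $\Theta_p\,x_T^{1/2-p/4}e^{x_T}=O(1)$.*

*(ii) If $L\to\infty$, $L/T\to0$ and $\Theta_p=O(1)$, then under the null $\hat A$ converges in distribution to $A$.*

Since $\Theta_4=L/T$, part (ii) contains Theorem 2.1 of ZT.

Now let $L\asymp T^\gamma$ with $0<\gamma<1$. Then (ii) needs only $p=4/(2-\gamma)$ moments. If $p$ is larger and $f$ is Lipschitz, then (i) allows $x_T=\log(1/\Theta_p)$.

The next result shows that neither statement can be improved. By *$t_\nu$ noise* we mean $\mathbf x_t=Z_t$, where the two components are independent Student $t_\nu$ variables scaled to unit variance.

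**Theorem 2.2.** *Consider $t_\nu$ noise, with $L\to\infty$ and $L/T\to0$. Suppose that $\nu>4$, or that $2<\nu<4$ and $\Theta_\nu=O(1)$. There is $c>0$ such that, for every sequence $1\le x=O(\log L)$ and all large $T$,*
$$P(\hat A>x)\ge P(\hat A^\dagger>x)\ge c\,\Theta_\nu\,x^{-\nu/4}.$$

For $L\asymp T^\gamma$ and $\nu=4/(2-\gamma)$, we have $\Theta_\nu\asymp1$. A polynomial lower bound is incompatible with (2.3). Weak convergence to $A$ therefore fails, although all moments of order below $\nu$ exist.

Similarly, let $p>4/(2-\gamma)$ and $\epsilon>0$, and take $\nu$ slightly above $p$. Then $P(\hat A^\dagger>x)/\bar F_A(x)\to\infty$ at $x=(1+\epsilon)\log(1/\Theta_p)$.

## 3. An extension for comparing time-varying spectra

### 3.1. Model

We use the locally stationary model of ZT, $\mathbf x_{t,T}=\sum_m\Psi_{t,T,m}Z_{t-m}$. Here there are continuously differentiable functions $\Psi_m$ on $[0,1]$ with
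$$\sum_m\sup_t\|\Psi_{t,T,m}-\Psi_m(t/T)\|\le \frac CT,\qquad 
\sum_m\sup_u\big\{(1+|m|^{1/2})\|\Psi_m(u)\|+\|\Psi_m'(u)\|\big\}<\infty. \tag{3.1}$$
The local spectra $f_{ii}(u,\omega)$ are formed from the $\Psi_m(u)$. The null hypothesis is $f_{11}=f_{22}=f$, and again $\inf f>0$. Now $\varpi$ is the supremum over $u$ of the moduli of continuity of $f(u,\cdot)$.

### 3.2. The test statistic

Split the $T=MB$ observations into $B$ consecutive blocks of length $M$. Let $\hat M$ and $\hat M^\dagger$ be the largest values of $\hat A$ and $\hat A^\dagger$ over the blocks.

The test of ZT rejects when $\hat M>\kappa_{1-\alpha}(B)$, where the critical value solves $\{1-\bar F_A(\kappa)\}^B=1-\alpha$. Put
$$b_B=\log B-\tfrac12\log\log B+\tfrac12\log(3/\pi).$$
By (2.3), $B\bar F_A(b_B+y)\to e^{-y}$. Hence $\kappa_{1-\alpha}(B)-b_B\to-\log\{-\log(1-\alpha)\}$.

### 3.3. Sampling distribution under the null

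**Condition 3.1.** We have $B\to\infty$ and $L\log B/B^2\to0$, and Condition 2.1 holds with $(M,b_B)$ in place of $(T,x_T)$.

By Corollary 2.1(i), the moment part (b) follows from the other parts if $E|Z|^p<\infty$ for some $p>2$ and
$$\Lambda_p:=T\Big(\frac{L}{M^2\log B}\Big)^{p/4}=O(1). \tag{3.2}$$

**Theorem 3.1.** *Under the null hypothesis and Condition 3.1,*
$$P(\hat M^\dagger-b_B\le y)\to\exp(-e^{-y}),\qquad y\in\mathbb R.$$
*In particular, $P\{\hat M^\dagger>\kappa_{1-\alpha}(B)\}\to\alpha$. Under Cramér's condition, both statements also hold for $\hat M$.*

The quantity in (3.2) marks the boundary of validity.

**Theorem 3.2.** *Consider $t_\nu$ noise with $\nu>4$. Suppose that $B\to\infty$, $\log B=O(\log L)$ and $L\log B/M\to0$. Then $P\{\hat M>\kappa_{1-\alpha}(B)\}$ tends to $\alpha$ if $\Lambda_\nu\to0$, and to $1$ if $\Lambda_\nu\to\infty$.*

## 4. Examples

### 4.1. Comparing time-invariant spectra

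The simulations of ZT use $L\asymp T^{3/4}$, for which $\Theta_p\asymp T^{1-5p/16}$. Thus $16/5$ moments give the correct asymptotic size, and no smaller order does. If $p>16/5$ and the spectrum is Lipschitz, the trimmed test has actual size asymptotically equal to its nominal size at all levels down to $T^{1-5p/16}$.

Next let $\mathbf x_t=Z_t$ have independent components equal to $\pm1$, and let $4$ divide $T$. The frequency $\pi/2$ is always among those used. There, the real and imaginary parts of the Fourier sum are independent sums of $T/2$ signs. Both vanish with probability asymptotic to $4/(\pi T)$. Hence $P(\hat A=\infty)\ge c/T$, and the untrimmed statistic does not satisfy (2.4) at $x=\log T$.

### 4.2. Comparing time-varying spectra

ZT require $M^2/T=O(1)$, $M/L^2=O(1)$ and $L\log M/M\to0$. Suppose also that $M$ grows at least like a power of $T$. Then
$$\Lambda_5\ge cM^{1/8}(\log M)^{-5/4}\to\infty.$$
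So for $t_5$ noise, which satisfies their model assumptions, the size of their test tends to one for every such tuning. Four moments do not justify the calibration that they infer from their Theorem 3.1.

Their simulations use $B\asymp M\asymp T^{1/2}$ and $L\asymp M^{3/4}$. For this choice (3.2) holds exactly when $p\ge32/5$. The size tends to one for $t_6$ noise and to $\alpha$ for $t_7$ noise.

Longer blocks repair the test. With $B\asymp L\asymp T^{1/3}$ and a Lipschitz spectrum, Condition 3.1 holds under four moments.

## 5. Conclusion

The A-D law describes the null tail of the periodogram-ratio statistic until a single large innovation becomes the more likely cause of rejection. This determines the moment order needed for both tests. In practice, the integral should be trimmed for discrete data, and $B$ and $L$ should be chosen with (3.2) in view.

The results cover linear processes and thresholds of order $\log L$. In particular, Theorem 3.1 needs $\log B=O(\log L)$. We have proved that the moment exponents are sharp, but not that Condition 2.1(a) is necessary.

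## Appendix. Proofs

Both models are treated together. In the stationary case, set $M=T$ and $B=1$. All estimates are uniform in time indices, auxiliary parameters and the choice of blocks.

An event is *overwhelmingly likely* if its complement has probability $O(n^{-D})$ for every $D$. We write $\xi\prec a$ if $(E\|\xi\|^k)^{1/k}\le n^{o(1)}a$ for every fixed $k$. By Minkowski's inequality, such bounds can be summed and integrated.

### A.1. Proofs of Theorems 2.1 and 3.1

We first state a result for arrays. Fix $q\ge1$ and consider
$$Y=(Y_l)_{l\le qn}=\mu+\sum_tU_tX_t,\qquad Y_l\in\mathbb R^4.$$
The $X_t\in\mathbb R^d$ are independent and centred. The matrix $U_t$ consists of $4\times d$ pieces $U_{t,l}$, and $U=(U_t)_t$ is regarded as an operator on $\ell^2$.

Let $w_t\ge\max_l\|U_{t,l}\|$, omitting indices with $w_t=0$. Put
$$v_t(z)=\sqrt n\,w_t^2|z|^2,\qquad \Gamma=\operatorname{Cov}(Y)-I.$$
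Let $\lambda$ and $\tau$ satisfy
$$1\le\lambda\le\log^2n,\qquad \tau\ge\log^{-2}n,\qquad \lambda\tau=o(\log n),\qquad \lambda^2n/M\to0.$$
The hypotheses are as follows.

* **(H1)** $\|U\|_{\rm op}\le C$, $w_t^2\le C/M$ and $\sum_tw_t^2\le C$.
* **(H2)** $v_t(X_t)\le\tau$, $E|X_t|^2\le C$ and $Ev_t(X_t)^2\le Cw_t^2$. Also $|Ee^{\mathrm iz\cdot X_t}|\le e^{-c|z|^2}$ for $|z|\le c$.
* **(H3)** The entries of $\mu$ are at most $n^{-1/4+o(1)}$ in modulus, and those of $\Gamma$ are $O(n^{-1/2})$.
* **(H4)** $|\mu|\le n^{-1/4+o(1)}$ and $\|\Gamma\|_F\le C$, and the entries of $\Gamma$ are $o(\lambda^{-1}n^{-1/2})$. For each fixed $K'$,
$$E\big[\lambda^2v_t(X_t)^2e^{K'\lambda v_t(X_t)}\big]=o(w_t^2).$$

Let $\xi$ be a subvector of $Y$ of bounded dimension, and extend $\zeta$ by zeros. By (H1)–(H3), $\sum_t|U_t^\top\zeta|^2\ge c\operatorname{Var}(\zeta\cdot\xi)\ge c|\zeta|^2$. Therefore
$$|Ee^{\mathrm i\zeta\cdot\xi}|\le e^{-c|\zeta|^2}\qquad\text{for }|\zeta|\le c\sqrt M. \tag{A.1}$$

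Let $H=L^2[-S,S]$ and $C_s=\{y\in\mathbb R^4:y_1^2+y_2^2\le e^s(y_3^2+y_4^2)\}$. Divide the indices $l$ into $q$ groups of size $n$. Define $W=(W_1,\dots,W_q)\in H^q$ by
$$W_i(Y)(s)=n^{-1/2}\sum_{l\text{ in group }i}\{\mathbb I_{C_s}(Y_l)-F(s)\}.$$

**Proposition A.1.** *Assume (H1)–(H4). Let $1\le\bar x=O(\log n)$ and $\bar x=o(\lambda^2)$. Then, uniformly in $0\le x\le\bar x$,*
$$P\big(\min_{i\le q}\|W_i(Y)\|^2>x\big)=\{1+o(1)\}\bar F_A(x)^q.$$

The proof is in Section A.2. We now apply the proposition.

**Choice of parameters.** For Theorem 2.1, take $\bar x=x_T$ and $\Delta=0$. For Theorem 3.1, take $\bar x=b_B+y$ and $\Delta=1/B$. A bounded shift of $\bar x$ changes $\varphi_{\bar x}$ by a bounded factor, so it does not affect Condition 2.1.

Put $V=\sqrt L|Z|^2/M$ and $\varepsilon=M^{-1/2}+\Delta+\varpi(\pi/L)$. Choose $K\to\infty$ so slowly that
$$K\le\log n,\qquad K^2\bar xL\varepsilon^2\to0,\qquad M\,E\varphi_{\bar x}(K^3\sqrt{\bar x}\,V)\to0. \tag{A.2}$$
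Set $\lambda=K\sqrt{\bar x}$ and $\tau=\sqrt{\bar x}/K^2$.

**The Fourier coefficients.** Let $\omega_j$, for $1\le j\le2n$, be the rounded value of $j\pi/(2L)$. These are distinct multiples of $2\pi/M$ in $(0,\pi)$, and $|\omega_{2l}-\omega_{2l-1}|\le\pi/L$.

Let $J_k$ be the $k$th block, $u_k$ its rescaled midpoint, and $f_k=f(u_k,\cdot)$. For $j=2l-2+i$ with $i=1,2$, put
$$y_j=\{\pi Mf_k(\omega_{2l})\}^{-1/2}\sum_{s\in J_k}x_{i,s}e^{\mathrm i\omega_js}.$$
Let $Y_l$ list the real and imaginary parts of $y_{2l-1}$ and $y_{2l}$. Stacking $q$ distinct blocks gives a vector $\sum_tU_tZ_t$. The value of $\|W_i\|^2$ at this vector is the statistic $\hat A^\dagger$ of the $i$th chosen block.

Let $a_m=\sup_s\|\Psi_{s,T,m}\|$, so that $\sum_ma_m\le C$. Put $w_{t,k}=CM^{-1/2}\sum_{s\in J_k}a_{s-t}$. Then $w_{t,k}\le CM^{-1/2}$ and $\sum_tw_{t,k}\le C\sqrt M$, so $\sum_tw_{t,k}^2\le C$. Let $w_t$ be the maximum of $w_{t,k}$ over the chosen blocks, and $\bar w_t$ the maximum over all blocks.

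Define $U^\circ$ in the same way as $U$, with $y_j$ replaced by the $i$th component of
$$\{\pi Mf_k(\omega_j)\}^{-1/2}\sum_m\Psi_m(u_k)e^{\mathrm i\omega_jm}\sum_{t\in J_k}Z_te^{\mathrm i\omega_jt}.$$
The rows of $U^\circ$ are orthonormal. Each row of $U-U^\circ$ has norm at most $C\varepsilon$, by three estimates:

* Freezing the coefficients at $u_k$ costs $C\Delta$, by (3.1).
* Shifting the range of summation costs $CM^{-1/2}\sum_m|m|^{1/2}\|\Psi_m(u_k)\|$.
* Changing the normalization costs $C\varpi(\pi/L)$.

Hence $\|U-U^\circ\|_F\le C\sqrt n\,\varepsilon\to0$, and (H1) holds. Moreover, $UU^\top-I$ has entries $O(\varepsilon)$ and Frobenius norm $O(\sqrt n\,\varepsilon)$.

**Truncation.** Put $\ell_t^2=\tau/(4\sqrt n\,\bar w_t^2)$, so that $\ell_t^2\ge c\tau M/\sqrt n\to\infty$. Let
$$Z_t'=Z_t\mathbb I\{|Z_t|\le\ell_t\},\qquad X_t=Z_t'-EZ_t',\qquad \sigma=\sup_tE[|Z|^2;|Z|>\ell_t].$$
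For $u\ge\bar x$ we have $\varphi_{\bar x}(u)=u\bar x^{-1/2}e^{\bar x}$. So (A.2) gives
$$\sqrt L\,\sigma\le M\,E[V;V>c\tau]=o(K^{-3}e^{-\bar x}).$$
Consequently $\lambda\sqrt n\,\sigma\to0$, and
$$P(Z_t'\ne Z_t\text{ for some }t)\le\sum_t\sigma/\ell_t^2\le CB\sqrt n\,\sigma/\tau=o\{B\bar F_A(\bar x)\}. \tag{A.3}$$

From now on $Y=\sum_tU_tZ_t'$. Since $\|\operatorname{Cov}X_t-I\|\le2\sigma$, the matrix $\Gamma$ has entries $O(\varepsilon+\sigma)$ and Frobenius norm $O\{\sqrt n(\varepsilon+\sigma)\}$.

The vector $\mu$ consists of normalized Fourier coefficients of a series bounded by $C\sup_t|EZ_t'|\le C\sigma/\inf_t\ell_t$. Parseval's identity gives $|\mu|\le C\sigma n^{1/4}\tau^{-1/2}\le n^{-1/4+o(1)}$.

Clearly $v_t(X_t)\le\tau$ and $E|X_t|^2\le C$. Let $\tilde Z$ be an independent copy of $Z$, and fix a large $\ell$. For $|z|\le1/\ell$ and large $T$,
$$1-|Ee^{\mathrm iz\cdot X_t}|^2\ge E\big[1-\cos\{z\cdot(Z-\tilde Z)\};\ |Z|,|\tilde Z|\le\ell\big]\ge c|z|^2.$$

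It remains to check the last bound in (H4), which also gives the fourth moment bound in (H2). We use two facts: $\varphi_{\bar x}(u)=u^2e^u$ for $u\le\bar x/4$, and $\varphi_{\bar x}(au)\le a\varphi_{\bar x}(u)$ for $a\le1$. For fixed $K'\ge1$ and large $T$, we have $K'\lambda\tau\le\bar x/4$ and $|X_t|\le2\max(|Z_t|,1)$. Thus
$$E\big[\lambda^2v_t(X_t)^2e^{K'\lambda v_t(X_t)}\big]\le C\lambda^2nw_t^4+CMw_t^2\,E\varphi_{\bar x}(K^3\sqrt{\bar x}\,V)=o(w_t^2).$$
This verifies (H1)–(H4).

**The trimmed statistics.** Proposition A.1 with $q=1$ and (A.3) prove (2.4).

For Theorem 3.1, count the blocks whose trimmed statistic, computed from the $Z_t'$, exceeds $b_B+y$. By Proposition A.1, the $q$th factorial moment of this count is asymptotic to $\{B\bar F_A(b_B+y)\}^q$, which tends to $e^{-qy}$. The count is therefore asymptotically Poisson with mean $e^{-y}$. Together with (A.3), this proves the assertion for $\hat M^\dagger$.

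**Removing the trimming.** If all $|y_j|$ of a block lie in $[e^{-S/4},e^{S/4}]$, then $0\le\hat A-\hat A^\dagger\le ne^{-2S}$ for that block. For the truncated innovations, $P(|y_j|>e^{S/4})\le Ce^{-S/2}$.

For small values we use the inequality of Esseen (1968): for a random vector $\xi\in\mathbb R^2$,
$$P(|\xi|\le\delta)\le C\delta^2\int_{|\zeta|\le1/\delta}|Ee^{\mathrm i\zeta\cdot\xi}|\,d\zeta.$$
Take $\delta=\max(e^{-S/4},CM^{-1/2})$. Then (A.1) gives $P(|y_j|<e^{-S/4})\le C(e^{-S/2}+1/M)$. A union bound over $j$, with (2.3) and (2.4), proves (2.5).

Under Cramér's condition, $|Ee^{\mathrm iz\cdot X_t}|\le\exp\{-c\min(|z|^2,1)\}$ for all $z$. This is because truncation changes the characteristic function uniformly by $o(1)$. Moreover,
$$\sum_t\min(|U_t^\top\zeta|^2,1)\ge\frac{\sum_t|U_t^\top\zeta|^2}{\max(1,C|\zeta|^2/M)}\ge c\min(|\zeta|^2,M).$$
Esseen's inequality with $\delta=e^{-S/4}$ now gives the bound $C(e^{-S/2}+e^{-cM})$. This is $O(n^{-D})$ for every $D$. Since $B\le n^C$, a union bound proves the remaining assertions of both theorems. ∎

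### A.2. Some technical details

Let $G$ be standard normal in $\mathbb R^4$. Let $\mathbf G$ be standard normal in $\mathbb R^{4qn}$ and independent of $Y$. Put
$$Y^\theta=\theta Y+\sqrt{1-\theta^2}\,\mathbf G\quad(0\le\theta\le1),\qquad R=(\lambda^2nM)^{1/4},\qquad \rho=n^{1/40}.$$
Then $\lambda\sqrt n=o(R)$ and $R=o(\sqrt M)$. A function is called *band-limited* if its Fourier transform, taken as a distribution, is supported in the ball of radius $R$.

With $m_{j,t}=E|X_t|^j$, (H2) and the Cauchy–Schwarz inequality give
$$w_t^2m_{4,t}\le C/n,\qquad w_tm_{3,t}\le Cn^{-1/2}. \tag{A.4}$$

**Lemma A.1.** *Assume (H1)–(H3), and let $1/n\le\eta\le1$. Let $u_l$ be band-limited functions on $\mathbb R^4$ with*
$$|u_l(y)|\le C(1+|y|),\qquad Eu_l(G)=0,\qquad E\nabla u_l(G)=0,\qquad Eu_l(G)^2\le C\eta^2.$$
*Then $\sum_lu_l(Y_l^\theta)\prec\sqrt{n\eta}$.*

*Proof.* Fix an even $k$.

*Step 1: cumulants.* Let $\kappa_j$ be the $j$th cumulant tensor of $Y^\theta$ minus that of $\mathbf G$. Its entries satisfy
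$$|\kappa_j|\le n^{-j/4+o(1)}\quad(j\ne3),\qquad\qquad \sum_a\kappa_3(a,b,c)^2\le C/n. \tag{A.5}$$
For $j\le2$ this is (H3). For $j\ge4$, bound the entry by $C\sum_tw_t^jm_{j,t}$, and use (A.4) and $w_t|X_t|\le n^{-1/4}\sqrt\tau$. For $j=3$, the vector $\kappa_3(\cdot,b,c)$ is the image under $U$ of a sequence whose $t$th term has norm at most $w_t^2m_{3,t}$. So the bound follows from (H1) and (A.4).

*Step 2: an expansion.* Let $\xi$ consist of at most $k$ distinct vectors $Y_l^\theta$, and let $P$ be its law. Put $\Upsilon(\zeta)=e^{\zeta\cdot\zeta/2}Ee^{\mathrm i\zeta\cdot\xi}$.

For complex $|\zeta|\le n^{1/8}$, each $\zeta\cdot U_tX_t$ is $o(1)$. Taylor's formula, (H3) and (A.4) give
$$|\log\Upsilon(\zeta)|\le n^{-1/4+o(1)}|\zeta|+Cn^{-1/2}(|\zeta|^2+|\zeta|^3)=o(1).$$
In particular, every moment of $\xi$ is bounded.

Let $\Upsilon_J$ be the Taylor polynomial of $\Upsilon$ of degree $J$. By Cauchy's estimates, its coefficients are bounded, and $|\Upsilon-\Upsilon_J|\le Cn^{-J/16}$ for $|\zeta|\le n^{1/16}$. Let $P_J$ be the signed measure with Fourier transform $e^{-|\zeta|^2/2}\Upsilon_J(\zeta)$. The bound (A.1) also holds for $Y^\theta$, and $R=o(\sqrt M)$. Therefore
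$$\int_{|\zeta|\le2kR}|\hat P-\hat P_J|\,d\zeta\le Cn^{-J/16}. \tag{A.6}$$

Let $p$ be a product of $k$ factors $u_l$, viewed as a function of $\xi$. Its Fourier transform is supported in $|\zeta|\le kR$. Hence $p=p*\phi$, where $\phi$ is a dilate of a fixed even Schwartz function, with $\hat\phi=1$ near that ball and $\hat\phi=0$ for $|\zeta|>2kR$. Thus
$$\int p\,d(P-P_J)=\int p\,\{(P-P_J)*\phi\}\,dy.$$
By (A.6), the region $|y|\le n$ contributes at most $Cn^{5k-J/16}$. The region $|y|>n$ contributes $O(n^{-D})$ for every $D$, because $(P+|P_J|)*|\phi|$ has bounded moments. Taking $J$ large and expressing $\Upsilon_J$ through cumulants, we obtain
$$Ep(\xi)=\sum_{j\le J}\frac1{j!}\sum_{a_1,\dots,a_j}\ \sum_{\pi}\ \prod_{e\in\pi}\kappa_{|e|}(a_e)\;E\,\partial_{a_1}\!\cdots\partial_{a_j}p(\mathbf G)+O(n^{-2k}). \tag{A.7}$$
Here $\pi$ runs over the partitions of $\{1,\dots,j\}$, and $a_e=(a_i)_{i\in e}$.

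*Step 3: summation.* Expand $E\{\sum_lu_l(Y_l^\theta)\}^k$ and group the terms by the pattern of equal indices. Call an index *single* if it occurs once. Suppose that a pattern has $a$ single indices and $b$ others, so that $a+2b\le k$.

Apply (A.7). The Gaussian expectation factorizes over the $a+b$ indices. By integration by parts and the Cauchy–Schwarz inequality, each factor is $O(\eta)$. The factor of a single index vanishes unless that index receives at least two derivatives.

Fix the values of the $b$ other indices. Fix also one of the boundedly many ways of choosing $\pi$ and assigning derivatives to indices and coordinates. We claim that
$$\sum_{\text{single indices}}\ \prod_{e\in\pi}\kappa_{|e|}(a_e)^2\le n^{o(1)}, \tag{A.8}$$
even when the single indices range freely.

We use the following form of Hölder's inequality (Finner, 1992). Let the $\beta_i\ge0$ be functions of subsets of the summation variables, and let $p_i\in\{1,2\}$. Suppose that for each variable, $\sum1/p_i\ge1$ over the functions involving it. Then $\sum\prod_i\beta_i\le\prod_i\|\beta_i\|_{\ell^{p_i}}$. This follows by summing out one variable at a time.

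By (A.5), the factors in (A.8) are of the following types.

* If $|e|\ne3$, the factor is at most $n^{o(1)}$ times a product of constants $n^{-1/2}$, one for each derivative. Regard each constant as a function of the index of that derivative. Its $\ell^2$ norm is bounded.
* If $|e|=3$ and $e$ involves three different single indices, the factor has maximum $O(1/n)$ and sum $O(n)$. Its $\ell^2$ norm is bounded.
* If $|e|=3$ and $e$ involves two different single indices, one of them occurs only once in $e$. Summing over that index first shows that the $\ell^1$ norm is bounded.
* If $|e|=3$ and $e$ involves at most one single index, the pointwise bound $C/n$ gives a bounded $\ell^1$ norm.

Every single index receives two or more derivatives. It therefore lies in an $\ell^1$ factor or in two $\ell^2$ factors, which proves (A.8).

By Cauchy–Schwarz, the corresponding sum of $\prod_e|\kappa_{|e|}(a_e)|$ is at most $n^{a/2+o(1)}$. The pattern thus contributes at most
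$$n^{b+a/2+o(1)}\eta^{a+b}\le n^{o(1)}(n\eta)^{k/2}.$$
The errors in (A.7) add up to $O(n^{-k})$. ∎

Next we smooth the indicators. Fix a radial Schwartz probability density $\psi$ on $\mathbb R^4$ whose Fourier transform is supported in the unit ball. Put
$$\psi_r(y)=r^4\psi(ry),\qquad g_s=\mathbb I_{C_s}*\psi_\rho,\qquad h(y)=\{g_s(y)-Eg_s(G)\}_{|s|\le S}\in H.$$
Define $\tilde W$ like $W$, with summands $h(Y_l)$.

**Lemma A.2.** *Under (H1)–(H3), it is overwhelmingly likely that $\|W(Y^\theta)-\tilde W(Y^\theta)\|\le o(1/\lambda)$.*

*Proof.* Let $\chi_{s,r}(y)=\{1+r\operatorname{dist}(y,\partial C_s)\}^{-3}$. We have $\chi_{s,r}(y+z)\le(1+r|z|)^3\chi_{s,r}(y)$, and $\psi$ decays rapidly. Therefore
$$|\mathbb I_{C_s}-\mathbb I_{C_s}*\psi_r|\le C_0\,\chi_{s,r}*\psi_r\le C\chi_{s,r}.$$

Write $G=(G',G'')$ with $G',G''\in\mathbb R^2$. For $s\le0$, the distance from $G$ to $\partial C_s$ is at least $\big||G'|-e^{s/2}|G''|\big|/\sqrt2$. The density of $|G'|$ at $u$ is at most $u$. So this distance is below $\delta$ with probability at most $C(e^{-|s|/2}\delta+\delta^2)$. The case $s>0$ is symmetric. Hence
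$$E\chi_{s,r}(G)\le C(e^{-|s|/2}r^{-1}+r^{-2}). \tag{A.9}$$

The functions $g_s^\pm=(\mathbb I_{C_s}\pm C_0\chi_{s,R})*\psi_R$ satisfy $g_s^-\le\mathbb I_{C_s}\le g_s^+$. Let $u_s^\pm$ be $g_s^\pm-g_s$ minus its mean at $G$. Then
$$|W_i(Y^\theta)(s)-\tilde W_i(Y^\theta)(s)|\le\sum_\pm\Big|n^{-1/2}\sum_{l\text{ in group }i}u_s^\pm(Y_l^\theta)\Big|+C\sqrt n\,E\chi_{s,R}(G).$$
The $u_s^\pm$ are bounded, even and band-limited, and $Eu_s^\pm(G)^2\le C/\rho$. By Lemma A.1, the first term has $H$-norm $\prec\rho^{-1/4}$. By (A.9), the second has $H$-norm at most $C\sqrt n/R=o(1/\lambda)$. ∎

Let $D_{j,t}(y)$ be the $j$th derivative of $z\mapsto\tilde W(y+U_tz)$ at $z=0$. Since $\|\nabla^jh\|\le C\sqrt S\rho^j$ and $\|U\|_{\rm op}\le C$,
$$\|D_{j,t}(y)\|\le C\sqrt{Sn}\,\rho^jw_t^j,\qquad \sum_t\|D_{1,t}(y)\|^2\le CS\rho^2. \tag{A.10}$$

As $h$ is even, $E\nabla h(G)$ and $E\nabla^3h(G)$ vanish. The matrix $Q=E\nabla^2h(G)$ has entries $Q_{\alpha\beta}(s)=\operatorname{Cov}\{g_s(G),G_\alpha G_\beta\}$. By (A.9), $\operatorname{Var}g_s(G)\le2F(s)\{1-F(s)\}+C/\rho$. Hence $\|Q\|\le C$, with no loss in $\rho$.

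Let $\bar D_t$ be $D_{2,t}$ with every $\nabla^2h(y_l)$ replaced by $Q$. Then $\|\bar D_t\|\le C\sqrt n\,w_t^2$. Finally, put
$$\delta_t(y)=\frac{\|D_{1,t}(y)\|}{n^{1/4}w_t},\qquad Y^{(t)}=Y^\theta-\theta U_tX_t.$$
The vector $Y^{(t)}$ is independent of $X_t$.

**Lemma A.3.** *Assume (H1)–(H3) and $|\mu|\le C$.*

*(i) For a partial derivative $\partial$ of order $j\le3$ and a deterministic vector $b=(b_l)$,*
$$\sum_lb_l\{\partial h(Y_l^\theta)-E\partial h(G)\}\prec\rho^jn^{1/4}|b|.$$

*(ii) For each $D$ there is $C_1$ such that the following event $\mathcal G_t$ has probability $1-O(n^{-D})$:*
$$\delta_t(Y^{(t)})^2\le C_1\tau,\qquad \sup_{v_t(z)\le\log^2n}\|D_{2,t}(Y^{(t)}+U_tz)-\bar D_t\|\le n^{2/5}w_t^2.$$

*Proof.* For a deterministic unit vector $b'$, consider $b'\cdot Y^\theta$. It is the sum of a bounded constant, a normal variable of bounded variance, and independent centred terms. These terms have total variance at most $C$ and are bounded by $\beta=\sqrt q\,n^{1/4}\sqrt\tau$.

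Rosenthal's inequality gives $b'\cdot Y^\theta\prec n^{1/4}$. By the inequality of Bennett (1962), the sum of the bounded terms exceeds $m\beta$ in modulus with probability at most $2\{eC/(m\beta^2)\}^m$. Thus, for a suitable $C_D$,
$$P(|b'\cdot Y^\theta|>C_Dn^{1/4}\sqrt\tau)=O(n^{-D}). \tag{A.11}$$

(i) Fix $s$ and let $u=\rho^{-j}\partial g_s$, which is bounded and band-limited. Write
$$u(y)-Eu(G)=u^*(y)+E\nabla u(G)\cdot y.$$
The linear part has just been bounded. The function $u^*$ satisfies the assumptions of Lemma A.1 with $\eta=1$. So the indices with $|b_l|\le n^{-1/4}|b|$ contribute $\prec n^{1/4}|b|$. The remaining indices have $\sum|b_l|\le n^{1/4}|b|$, and $u^*(Y_l^\theta)\prec1$. Integration over $s$ proves (i).

(ii) Apply the same decomposition to $\nabla h$ in $D_{1,t}(Y^\theta)$. By Lemma A.1, the nonlinear part is $\prec\rho w_t$. The linear part is a bounded number of terms $Q_{\alpha\beta}\,b'\cdot Y^\theta$ with $|b'|\le Cw_t$. So (A.11) gives $\delta_t(Y^\theta)\le C_D'\sqrt\tau$ with probability $1-O(n^{-D})$.

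By (i), $D_{2,t}(Y^\theta)-\bar D_t\prec\rho^2n^{1/4}w_t^2$. By (A.10), moving the argument by $U_tz$ with $v_t(z)\le4\log^2n$ changes $D_{2,t}$ by at most $\rho^3n^{1/4+o(1)}w_t^2$. This proves the second bound. Integrating it along the segment from $Y^\theta$ to $Y^{(t)}$ gives $\delta_t(Y^{(t)})\le\delta_t(Y^\theta)+C\sqrt\tau$. ∎

**Proof of Proposition A.1.** Let $r=\sqrt{1+x}$ and $\phi_a(u)=F\{\lambda(u-r)-a\}$, where $a\in\mathbb R$ is fixed. Define
$$\Phi(w)=\prod_{i\le q}\phi_a\big(\sqrt{1+\|w_i\|^2}\big),\qquad \Xi=\Phi\circ\tilde W.$$
The derivatives of $F$ are bounded by multiples of $F$, and those of $\sqrt{1+\|w\|^2}$ are bounded. Hence
$$\|\nabla^j\Phi\|\le C\lambda^j\Phi\quad(j\le4),\qquad \Phi(w+w')\le e^{q\lambda\|w'\|}\Phi(w). \tag{A.12}$$
We shall prove that, for every $D$,
$$\Big|\frac d{d\theta}E\Xi(Y^\theta)\Big|\le o(1)\{E\Xi(Y^\theta)+n^{-D}\}. \tag{A.13}$$

*Step 1: interpolation.* Gaussian integration by parts shows that the derivative equals
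$$E\nabla\Xi(Y^\theta)[Y]-\theta\,E\operatorname{tr}\nabla^2\Xi(Y^\theta).$$
Let $\Xi_t(z)=\Xi(Y^{(t)}+U_tz)$, and let $X_t'$ be an independent copy of $X_t$. Expanding each term below around $z=0$ gives
$$E\nabla\Xi_t(\theta X_t)[X_t]=\theta E\nabla^2\Xi_t(\theta X_t)[X_t',X_t']+\tfrac{\theta^2}2E\nabla^3\Xi_t(\theta X_t)[X_t',X_t',X_t']+\mathcal R_t,$$
$$|\mathcal R_t|\le C\,E\Big[(|X_t|^4+m_{4,t})\sup_{0\le u\le1}\|\nabla^4\Xi_t(uX_t)\|\Big].$$
Summing over $t$, we find that the derivative is $\sum_t\mathcal R_t$ plus the expectation of
$$\nabla\Xi[\mu]+\theta\sum_{i,j}\Gamma_{ij}\partial_i\partial_j\Xi+\frac{\theta^2}2\sum_tE'\,\nabla^3\Xi[U_tX_t',U_tX_t',U_tX_t']. \tag{A.14}$$
Here all derivatives are taken at $Y^\theta$, and $E'$ averages over $X_t'$ only.

*Step 2: the terms in (A.14).* Apply the chain rule and (A.12), and take out the factor $\Xi(Y^\theta)$. Powers of $\lambda$ are absorbed in $\prec$. By Lemma A.3(i), every deterministic vector $b$ satisfies
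$$\nabla\tilde W[b]\prec\rho n^{-1/4}|b|. \tag{A.15}$$
This handles the first term.

The second term has two parts. The part containing $\nabla\Phi$ involves only the diagonal $4\times4$ pieces of $\Gamma$. Replacing $\nabla^2h$ by $Q$ there gives at most $C\lambda\sqrt n\max|\Gamma_{ij}|=o(1)$. The error of this replacement is $\prec\rho^2n^{-1/4}\|\Gamma\|_F$. The part containing $\nabla^2\Phi$ is at most
$$C\lambda^2\sum_i\|\partial_i\tilde W\|\,\|\nabla\tilde W[\Gamma_{i\cdot}]\|\prec\rho^2n^{-3/4}\sum_i|\Gamma_{i\cdot}|\le C\rho^2n^{-1/4}.$$

For the third term, let $d_t=\|D_{1,t}(Y^\theta)\|$. Lemma A.3(i) gives
$$d_t\prec\rho n^{1/4}w_t,\qquad D_{2,t}-\bar D_t\prec\rho^2n^{1/4}w_t^2,\qquad D_{3,t}\prec\rho^3n^{1/4}w_t^3.$$
With (A.4), (A.10) and Hölder's inequality, we obtain
$$\sum_tm_{3,t}\big(\|D_{3,t}\|+d_t\|D_{2,t}-\bar D_t\|\big)\prec\rho^3n^{-1/4},$$
$$\sum_tm_{3,t}d_t^3\le Cn^{-1/2}\Big(\sum_td_t^2\Big)^{3/4}\Big(\sum_td_t^6w_t^{-4}\Big)^{1/4}\prec\rho^3n^{-1/8}=n^{-1/20}.$$

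There remains $\sum_tE'\,\nabla^2\Phi\big[D_{1,t}X_t',\bar D_t[X_t',X_t']\big]$. Write $\bar D_t[z,z]=\sum_\alpha\tilde Q_\alpha p_{\alpha,t}(z)$, with boundedly many bounded vectors $\tilde Q_\alpha\in H^q$ and quadratic forms $|p_{\alpha,t}|\le Cv_t$. The remaining term then equals
$$\sum_\alpha\nabla^2\Phi\big[\nabla\tilde W[b_\alpha],\tilde Q_\alpha\big],\qquad b_\alpha=\sum_tU_tE\{X_tp_{\alpha,t}(X_t)\}.$$
We have $|b_\alpha|^2\le C\sum_tnw_t^4m_{3,t}^2\le C$, so (A.15) applies.

Altogether, (A.14) is at most $\Xi(Y^\theta)\{o(1)+\xi\}$ in modulus, where $0\le\xi\prec n^{-1/20}$. Since $0\le\Xi\le1$, splitting at $\xi=n^{-1/40}$ bounds its expectation as required in (A.13).

*Step 3: the remainders.* Choose $\mathcal G_t$ with $P(\mathcal G_t^c)=O(n^{-D-3})$. This event is independent of $X_t$. Off $\mathcal G_t$, (A.10) gives $\|\nabla^4\Xi_t\|\le n^3w_t^4$. By (A.4), the contribution to $\mathcal R_t$ is $O(n^{-D-1}w_t^2)$.

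On $\mathcal G_t$, write $\delta=\delta_t(Y^{(t)})$. Let $y=Y^{(t)}+U_tz$ with $v=v_t(z)\le\tau$. Then $\|D_{2,t}(y)\|\le C\sqrt n\,w_t^2$, and integration gives
$$|\delta_t(y)-\delta|\le C\sqrt v,\qquad \|\tilde W(y)-\tilde W(Y^{(t)})\|\le\delta\sqrt v+Cv. \tag{A.16}$$
By (A.10), also $\|D_{1,t}\|\|D_{3,t}\|+\|D_{4,t}\|\le nw_t^4$ at $y$. The chain rule and (A.12) now yield
$$\|\nabla^4\Xi_t(z)\|\le C\lambda^2nw_t^4(1+\lambda\delta^2+\lambda v)^2\,\Xi(y)\le C\lambda^2nw_t^4\,\Xi(Y^{(t)})\,e^{C\lambda(\delta^2+v)}.$$
Both $|X_t|^4$ and $e^{C\lambda v_t(X_t)}$ increase with $|X_t|$, so they are positively correlated. Independence and (H4) therefore give
$$|\mathcal R_t|\le o(w_t^2)\big\{E[\Xi(Y^{(t)})e^{C\lambda\delta^2};\mathcal G_t]+n^{-D}\big\}.$$

On $\mathcal G_t$ we have $\lambda\delta^2=o(\log n)$, and hence $e^{C\lambda\delta^2}\le1+n^{o(1)}\delta^2$. The event $\{|X_t|^2\le2m_{2,t}\}$ is independent of $Y^{(t)}$ and has probability at least $1/2$. On it, $v_t(X_t)\le Cn^{-1/2}$. So (A.12) and (A.16) allow us to return to $Y^\theta$:
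$$E[\Xi(Y^{(t)})e^{C\lambda\delta^2};\mathcal G_t]\le C\,E\big[\Xi(Y^\theta)\{1+n^{o(1)}\delta_t(Y^\theta)^2\}\big].$$
Finally, $\sum_tw_t^2\delta_t(Y^\theta)^2\le CS\rho^2n^{-1/2}$ by (A.10). Summing over $t$ proves (A.13).

*Step 4: tail probabilities.* Integrate (A.13), and apply Lemma A.2 and (A.12) at $\theta=0$ and $\theta=1$. This gives
$$E\Phi\{W(Y)\}=\{1+o(1)\}E\Phi\{W(\mathbf G)\}+O(n^{-D}).$$

The $W_i(\mathbf G)$ are independent uniform empirical processes evaluated at $F(s)$. By Komlós et al. (1975), each can be coupled with a Brownian bridge so that their uniform distance exceeds $n^{-1/2}(C\log n+z)$ with probability at most $Ce^{-cz}$. Also, $A=\int_{\mathbb R}B_0\{F(s)\}^2ds$, and the part $|s|>S$ of this integral has mean at most $2e^{-S}$. So it is overwhelmingly likely that $\|W_i(\mathbf G)\|$ is within $n^{-1/3}$ of an independent copy of $\sqrt A$, for each $i$. By (A.12),
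$$E\Phi\{W(Y)\}=\{1+o(1)\}\{E\phi_a(\sqrt{1+A})\}^q+O(n^{-D}). \tag{A.17}$$

Let $\Pi(u)=P(\sqrt{1+A}>u)$, and let $\mathcal L$ have distribution function $F$. Then
$$E\phi_a(\sqrt{1+A})=E\,\Pi\{r+(a+\mathcal L)/\lambda\}.$$
By (2.3) and continuity, $\Pi(r+u/r)/\Pi(r)$ is at most $Ce^{3|u|}$, and it tends to $1$ as $u\to0$, uniformly in $r\ge1$. Since $r/\lambda\to0$, dominated convergence gives $E\phi_a(\sqrt{1+A})\sim\Pi(r)=\bar F_A(x)$. As $\bar F_A(x)\ge n^{-C}$, the right side of (A.17) is $\{1+o(1)\}\bar F_A(x)^q$ for large $D$.

For $a>0$ and all $u_1,\dots,u_q$,
$$\prod_i\phi_a(u_i)-2e^{-a}\prod_i\phi_0(u_i)\le\mathbb I\{\min_iu_i>r\}\le F(a)^{-q}\prod_i\phi_{-a}(u_i).$$
Put $u_i=\sqrt{1+\|W_i(Y)\|^2}$ and take expectations. Letting $n\to\infty$ and then $a\to\infty$ completes the proof. ∎

### A.3. Proofs of Corollary 2.1 and Theorems 2.2 and 3.2

**Proof of Corollary 2.1.** Write $x=x_T$ and $u=K\sqrt{xL}|Z|^2/T$. By (a), $u\to0$ pointwise.

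Treating $1<u<x/2$ and $u\ge x/2$ separately shows that $\varphi_x(u)\le Cu^{p/2}x^{1/2-p/2}e^x$ for $u>1$. Hence
$$T\,E[\varphi_x(u);u>1]\le C\Theta_px^{1/2-p/4}e^x\,E[|Z|^p;u>1]\to0.$$

For $u\le1$, use $\varphi_x(u)\le eu^2$. If $p\ge4$, this part contributes $O(xL/T)$. If $p<4$, it contributes at most
$$C\Theta_px^{p/4}E[|Z|^pu^{2-p/2};u\le1],$$
which tends to zero by dominated convergence. This proves (i). For (ii), take $x_T$ to be an arbitrary constant, and use (2.2) and (2.5). ∎

**Proof of Theorem 2.2.** Here $q=1$, $w_t^2=2/T$ for $1\le t\le T$, and $v_t(z)=v(z)=2\sqrt n|z|^2/T$. The assumptions imply
$$T\,E\min\{v(Z),v(Z)^2\}=O(1).$$
In particular, $P\{v(Z_s)\le1\text{ for all }s\le T\}\ge c$.

Let $X_s$ have the law of $Z_s$ given $v(Z_s)\le1$. It is centred by symmetry, and its covariance matrix is $\{1+O(n^{-1/2})\}I$. Thus (H1)–(H3) hold with $\lambda=\tau=1$ and $\mu=0$, where the characteristic function is bounded as in Section A.1. They also hold if one term $U_tX_t$ is replaced by a deterministic mean $U_tz$ with $v(z)\le\log^2n$.

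Fix a large constant $K>1$, and put $\beta=2\sqrt nZ_{1,t}^2/T$. Define
$$\mathcal E_t=\big\{K\sqrt x\le\beta\le2K\sqrt x,\ \ |Z_{2,t}|\le1,\ \ v(Z_s)\le1\text{ for all }s\ne t\big\}.$$
These events are disjoint, and $P(\mathcal E_t)\ge c_KT^{-1}\Theta_\nu x^{-\nu/4}$. Given $\mathcal E_t$, the variable $\beta$ is independent of $Y^{(t)}=\sum_{s\ne t}U_sZ_s$ and has density at most $C/(K\sqrt x)$.

The function $h$ is invariant under rotations of each pair of coordinates. So $Q=\operatorname{diag}(Q_{11},Q_{11},Q_{33},Q_{33})$, and on $\mathcal E_t$ we have $\bar D_t[Z_t,Z_t]=\beta Q_{11}+o(1)$.

A direct calculation gives $\operatorname{Cov}\{\mathbb I_{C_s}(G),G_1^2\}=-F'(s)$. By (A.9), $Q_{11}(s)=-F'(s)+O(\rho^{-1/2})$, and hence $\|Q_{11}\|\ge c$.

Apply Lemma A.2 conditionally on $Z_t$, and then Lemma A.3(ii) and Taylor's formula. With conditional probability $1-o(1)$ given $\mathcal E_t$,
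$$\big\|W(Y)-\tilde W(Y^{(t)})-\tfrac12\beta Q_{11}\big\|\le C\sqrt\beta\le C\sqrt{Kx},$$
where $C$ does not depend on $K$. If also $\|W(Y)\|\le\sqrt x$, then $\beta$ lies in an interval of length $C\sqrt{Kx}$ determined by $Y^{(t)}$. Hence
$$P(\hat A^\dagger\le x\mid\mathcal E_t)\le CK^{-1/2}+o(1).$$
This is at most $1/2$ for large $K$ and $T$. Summing over $t$ proves the theorem. ∎

**Proof of Theorem 3.2.** The blocks are independent. Put $x=\kappa_{1-\alpha}(B)=b_B+O(1)$.

If $\Lambda_\nu\to\infty$, Theorem 2.2 shows that each block exceeds $x$ with probability at least $c\Lambda_\nu/B$. The size is then at least $1-e^{-c\Lambda_\nu}$, which tends to $1$.

Suppose instead that $\Lambda_\nu\to0$. Let $u=K\sqrt{xL}|Z|^2/M$, so that $M\,P(u>z)\le C\Theta_\nu x^{\nu/4}z^{-\nu/2}$, with $\Theta_\nu$ computed from $M$. Splitting at $u=1$ and $u=x/2$ gives
$$M\,E\varphi_x(u)\le C\frac{xL}M+C\Theta_\nu x^{2+\nu/4}e^{x/2}+C\Theta_\nu x^{1/2-\nu/4}e^x\le C\Big(\frac{xL}M+\Lambda_\nu\Big)\to0.$$
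So Condition 2.1 holds for each block, and Student laws satisfy Cramér's condition. By Theorem 2.1, each block exceeds $x$ with probability $\{1+o(1)\}\bar F_A(x)$. The size therefore tends to $\alpha$. ∎
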